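# Estimating a conditional copula faster than its margin in a Markov model of informative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lifetime $Y_1$ is right censored by $C$, a second variable $Y_2$ is always observed, and the target is their copula given a covariate. We allow $C$ to depend on $Y_1$. Given the covariate, we assume that $C$ is independent of $Y_2$ conditionally on $Y_1$, and that the hazard of a censored subject is an unknown function of the current time only. With unlimited follow-up, these two conditions identify every stochastically monotone copula, and neither suffices alone. For estimation we also assume second-order smoothness, and that a difference of conditional means reflects the dependence between $Y_1$ and $Y_2$ up to a constant factor. We construct an estimator that attains the optimal rate $n^{-2/5}$ away from the upper tail of $Y_1$, however weak that dependence is. The censored margin is strictly harder to estimate. If the difference of means is bounded below by a small $r\ge0$, its pointwise minimax rate is $\min\{1,(nr^{5/2})^{-1/3}\}$.

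**MSC 2020 subject classifications:** Primary 62N01, 62H05; secondary 62G20.

**Keywords and phrases:** Conditional copula, dependent censoring, minimax rate, shadow variable, weak convergence, weak identification.

## 1. Introduction

A conditional copula describes how the association between two variables $Y_1$ and $Y_2$ changes with a covariate $X$. If their distribution function $F_x$ given $X=x$ has continuous margins $F_{1x}$ and $F_{2x}$, this copula is

$$\mathcal C_x(u,v)=F_x\{F_{1x}^{-1}(u),F_{2x}^{-1}(v)\}.$$

Its kernel estimation from complete data was studied in [20], and nonparametric copula estimation from censored data without covariates in [8]. Bouezmarni, Camirand Lemyre and El Ghouch [3] treated the case where one observes $X$, $Y_2$, $T=\min(Y_1,C)$ and $\delta=\mathbb I(Y_1\le C)$. They estimate $F_x$ with inverse Kaplan–Meier weights and obtain a Gaussian limit for the copula at the rate $\sqrt{nh}$, where $h$ is the covariate bandwidth. They assume that $C$ is independent of $(Y_1,Y_2)$ given $X$.

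In this sampling scheme, $Y_2$ is recorded for the censored subjects too. If $Y_2$ is related to $Y_1$, it says something about their unobserved lifetimes. If it is unrelated to $Y_1$, it says nothing about them, but the copula is then simply $uv$. This suggests a question: *can $\mathcal C_x$ be estimated at the usual rate when $C$ depends on $Y_1$, whatever the strength of the association between $Y_1$ and $Y_2$?*

The law of $Y_1$ is not determined by that of $(T,\delta)$ [17]. Classical remedies treat as known either the hazard ratio between censored and uncensored subjects [15, 9] or the copula of $(Y_1,C)$ [22]. More recent work identifies this dependence through parametric or semiparametric structure [4, 5], an Archimedean copula with an excluded covariate [16], or two kinds of proxies [21].

The closest work concerns missing data. A variable that is related to an outcome, and independent of its missingness given the outcome, is called a shadow variable. It identifies the outcome distribution under a completeness condition [6]. Linear functionals that admit a suitable representer can be estimated at the parametric rate even without completeness [14, 11, 1]. We borrow both the shadow variable and the use of a representer for bias correction.

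We answer the question positively in a model where $Y_2$ is a shadow variable and the hazard after censoring is an unknown function of time. Identification then reduces to a first-order differential equation. The representer for the copula is explicit, and it stays bounded as $Y_2$ becomes uninformative. Under the smoothness and comparability conditions of Appendix A, this yields the rate of [3] away from the upper tail of $Y_1$, uniformly down to independence.

In the same model, the minimax rate for $F_{1x}$ at a point is $n^{-1/3}$ when the strength of association has a fixed small lower bound, and it deteriorates as this bound decreases. The copula is therefore easier to estimate than the distribution function that defines it. Insensitivity of a copula to slowly estimated margins is known for complete data under a simplifying assumption [12]. Here it persists even when a margin is not identified.

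Section 2 presents the model and the estimator, and Section 3 states the main results. Section 4 works out an example and Section 5 discusses limitations. The regularity assumptions are collected in Appendix A and the proofs in Appendices B to F.

## 2. An estimator of $\mathcal C_x$ under informative censoring

We observe independent vectors $O_i=(T_i,\delta_i,Y_{2i})$ with laws $P_{x_i}$, at fixed design points $x_1,\dots,x_n$. The point $x$ is fixed. Population quantities are conditional on $X=x$, and we write $P,F,F_1,F_2$ without the subscript.

Throughout, $Y_1$ has a positive density $f_1$ on $(0,\infty)$, $F_2$ is continuous, censoring has positive probability, and $T$ has a sub-density $p_j$ on $\{\delta=j\}$. A prime on a function denotes differentiation in time, and $Pf=\int f\,dP$.

### 2.1. The model

We make two assumptions.

**(M1)** $C$ and $Y_2$ are independent given $Y_1$.

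**(M2)** There is a locally integrable $\lambda\ge0$ such that, with $S(t)=\exp(-\int_0^t\lambda)$,
$$\mathbb P(Y_1>t\mid C=c,\delta=0)=S(t)/S(c),\qquad t\ge c.$$

Condition (M2) says that the process with states "followed", "censored" and "failed" is Markov; see [10] for this view of loss to follow-up. The independence assumption of [3] implies both conditions, with $\lambda$ equal to the hazard of the subjects still followed. Here the two hazards are unrelated.

Let $K(t,z)=\mathbb P(Y_2\le z\mid Y_1=t)$. By (M1), this equals $\mathbb P(Y_2\le z\mid T=t,\delta=1)$. Its counterpart for censored subjects is

$$M(t,z)=\mathbb P(Y_2\le z\mid T=t,\delta=0)=\frac1{S(t)}\int_t^\infty K(y,z)\lambda(y)S(y)\,dy.\tag{2.1}$$

Differentiation gives, for almost every $t$,

$$M'(t,z)=\lambda(t)\{M(t,z)-K(t,z)\}.\tag{2.2}$$

Both $K$ and $M$ are observable, so $\lambda$ is the only unknown in (2.2). Next, put $R(t)=\mathbb P(C\le t<Y_1)$. Then

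$$R(t)=S(t)\int_0^t\frac{p_0}{S},\qquad \mathbb P(C\le t<Y_1,\,Y_2\le z)=R(t)M(t,z).\tag{2.3}$$

Consequently,

$$F_1(t)=\int_0^t(p_0+p_1)-R(t),\qquad f_1=(1+\omega)p_1,\qquad \omega=\frac{\lambda R}{p_1},\tag{2.4}$$

the last two formulas applying where $p_1>0$. The factor $1+\omega$ replaces the inverse Kaplan–Meier weight of [3]. Finally, with $t_u=F_1^{-1}(u)$, define

$$\Gamma(u,z)=\mathcal C_x\{u,F_2(z)\}=F(t_u,z)=\int_0^{t_u}K(y,z)f_1(y)\,dy.\tag{2.5}$$

**Proposition 2.1.** *Consider laws for which $p_0,p_1>0$ on $(0,\infty)$ and $K(\cdot,z)$ is monotone for every $z$.*

*(a) Under (M1) and (M2), $P$ determines $\mathcal C_x$ on $[0,1]^2$.*

*(b) This fails if either (M1) or (M2) is omitted.*

### 2.2. The estimator

Fix $0<\mathfrak t<\mathfrak s$ and a continuous, strictly increasing distribution function $\zeta$, such as the logistic one. Let $V=\zeta(Y_2)$. Its means among the subjects who fail at $t$ and among those censored at $t$ are

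$$k(t)=1-\int K(t,z)\,d\zeta(z),\qquad m(t)=1-\int M(t,z)\,d\zeta(z).\tag{2.6}$$

Set

$$\Delta=m-k,\qquad \rho=\min_{[0,\mathfrak s]}|\Delta|.$$

We use $\rho$ to measure the strength of the association. By (2.2), $m'=\lambda\Delta$. Recovering $\lambda$ thus requires differentiating a regression function and dividing by a quantity that may be small.

Two features of the copula offset these difficulties. First, the function

$$t\mapsto F(t,z)+K(t,z)\{u-F_1(t)\}$$

equals $\Gamma(u,z)$ at $t_u$ and is stationary there, so a rough estimate of $t_u$ suffices. Second, the integrand in

$$F(t,z)-K(t,z)F_1(t)=\int_0^t\{K(y,z)-K(t,z)\}f_1(y)\,dy\tag{2.7}$$

vanishes at $y=t$ and is small when the association is weak.

We estimate (2.7) by a one-step correction [2]. For $\rho>0$ and $y,t\in[0,\mathfrak t]$, let

$$B_{t,z}(y)=\frac1{S(y)\Delta(y)}\int_y^tS(s)K'(s,z)\,ds,\qquad b_{t,z}(y)=-\frac{\partial}{\partial y}B_{t,z}(y),\tag{2.8}$$

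and

$$\begin{aligned}\psi_{t,z}(O)=\mathbb I(T\le t)\Big[&\delta\{1+\omega(T)\}\{\mathbb I(Y_2\le z)-K(t,z)\}\\&-\{\delta\omega(T)-1+\delta\}\int_T^tb_{t,z}(s)\{V-m(s)\}\,ds\\&-(1-\delta)\frac{b_{t,z}(T)R(T)}{p_0(T)}\{V-m(T)\}\Big].\end{aligned}\tag{2.9}$$

The first term has mean (2.7). The other two have mean zero and remove the first-order effect of estimating $\omega$ and $m$.

It remains to specify pilot estimators. Let $w_{ni}$ be weights that smooth over the covariate, and write

$$\mathbb P_nf=\sum_{i=1}^nw_{ni}f(O_i),\qquad N=\Big(\sum_{i=1}^n w_{ni}^2\Big)^{-1},\qquad \hat F_2(z)=\mathbb P_n\mathbb I(Y_2\le z).$$

For the usual kernel weights, $N\asymp nh$. The bandwidth in time is chosen from the data through

$$\hat\rho=\max_{j=0,1}\sup_{t\le\mathfrak t}\big|\mathbb P_n[\mathbb I(T\le t,\delta=j)(V-\mathbb P_nV)]\big|.$$

Let $g_0=\min(1,\mathfrak s-\mathfrak t)$ and $g_1=g_0N^{-2/11}$. Let $g$ be the largest integer power of $1/2$ not exceeding $g_0(1+N\hat\rho^2)^{-2/11}$.

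Take $L\in C^3(\mathbb R)$ supported in $[0,1]$, with $\int L=1$ and $\int sL(s)\,ds=0$. Put $L_{g,t}(s)=g^{-1}L\{(s-t)/g\}$. For $t\in[0,\mathfrak t]$, define

$$\begin{aligned}\hat p_j(t)&=\mathbb P_n[\mathbb I(\delta=j)L_{g_1,t}(T)],\\ \hat q_j(t,z)&=\mathbb P_n[\mathbb I(\delta=j)L_{g,t}(T)\{\mathbb I(Y_2\le z)-\hat F_2(z)\}],\end{aligned}$$

and

$$\hat K=\hat F_2+\hat q_1/\hat p_1,\qquad \hat M=\hat F_2+\hat q_0/\hat p_0.$$

Substitution in (2.6) gives $\hat k$, $\hat m$ and $\hat\Delta$. Let $E_n$ be the event that $\hat p_0>0$, $\hat p_1>0$ and $|\hat\Delta|\ge N^{-1/2}$ on $[0,\mathfrak t]$.

On $E_n$, set $\hat\lambda=\hat m'/\hat\Delta$ and $\hat S(t)=\exp(-\int_0^t\hat\lambda)$. Obtain $\hat R,\hat F_1,\hat\omega,\hat B,\hat b,\hat\psi$ by substitution in (2.3), (2.4), (2.8) and (2.9). Let $\hat t_u$ be the first $t\in[0,\mathfrak t]$ with $\hat F_1(t)\ge u$, or $\mathfrak t$ if there is none. Finally, put

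$$\hat\Gamma(u,z)=\begin{cases}u\hat K(\hat t_u,z)+\mathbb P_n\hat\psi_{\hat t_u,z}&\text{on }E_n,\\ u\hat F_2(z)&\text{otherwise.}\end{cases}$$

The estimator is $\hat{\mathcal C}_x(u,v)=\hat\Gamma\{u,\hat F_2^{-1}(v)\}$ for $v>0$, with $\hat{\mathcal C}_x(u,0)=0$.

## 3. Main theoretical results

The conditions cited below are stated in Appendix A. Conditions (C1) and (C2) require positive sub-densities and two derivatives in time on $[0,\mathfrak s]$. They also require the departures of $K$ and $M$ from $F_2$ to be at most a fixed multiple of $\rho$. Conditions (W1) and (W2) concern the weights and the bias due to smoothing over the covariate.

### 3.1. Rate of convergence of $\hat{\mathcal C}_x$

In the next two theorems the underlying laws may change with $n$, provided that the constants in the assumptions do not. The conclusions are therefore uniform over the model.

**Theorem 3.1.** *Under (M1), (M2), (C1), (C2), (W1) and (W2),*

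$$\sup_{0\le u\le F_1(\mathfrak t)}\ \sup_{0\le v\le1}|\hat{\mathcal C}_x(u,v)-\mathcal C_x(u,v)|=O_{\mathbb P}(N^{-1/2}).$$

*No lower bound on $\rho$ is needed, and $\rho=0$ is allowed.*

The estimator uses neither $\rho$ nor the constant $A$ of Appendix A. Without a covariate, one takes $w_{ni}=1/n$ and the rate is $n^{-1/2}$.

### 3.2. Asymptotic representation and weak convergence

**Theorem 3.2.** *Suppose, in addition to the assumptions of Theorem 3.1, that $N\rho^2\to\infty$. Then, uniformly in $u\in[0,F_1(\mathfrak t)]$ and $z\in\mathbb R$,*

$$\hat\Gamma(u,z)-\Gamma(u,z)=(\mathbb P_n-P)\psi_{t_u,z}+o_{\mathbb P}(N^{-1/2}).$$

*The functions $\psi_{t,z}$ are bounded by a constant that does not depend on $\rho$.*

For $0<v<1$, let $z_v=F_2^{-1}(v)$ and

$$\chi_{u,v}=\psi_{t_u,z_v}-\partial_v\mathcal C_x(u,v)\,\mathbb I(Y_2\le z_v).$$

**Corollary 3.3.** *Let the law at $x$ be fixed, with $\rho>0$. Assume the conditions of Theorem 3.1, (D) and (W3). Then $\sqrt N(\hat{\mathcal C}_x-\mathcal C_x)$ converges weakly in $\ell^\infty([0,F_1(\mathfrak t)]\times(0,1))$ to a Gaussian process. Its mean is $\nu\chi_{u,v}$, with $\nu$ as in (W3), and its covariance is $\operatorname{cov}_P(\chi_{u_1,v_1},\chi_{u_2,v_2})$.*

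### 3.3. Minimax rates for the copula and the margin

Let $x_i=i/n$, $x\in(0,1)$ and $t_0\in(0,\mathfrak t]$. Let $\mathcal P(r)$ consist of the families of laws of $(Y_1,Y_2,C)$, indexed by the covariate in $[0,1]$, that satisfy (C3) and, at each covariate value, (M1), (M2), (C1), (C2) and $\rho\ge r$.

We call $a_n$ the minimax rate if some estimator has error $O_{\mathbb P}(a_n)$ uniformly over the class and the following converse holds. For some $c>0$ and all large $n$, every estimator has error at least $ca_n$, with probability at least $1/4$, at some member of the class.

**Theorem 3.4.** *Suppose that $A$ exceeds a constant depending only on $\mathfrak s$, and let $0\le r_n\le e^{-\mathfrak s}/48$. Over $\mathcal P(r_n)$:*

*(a) the minimax rate for $\mathcal C_x$, in the loss of Theorem 3.1, is $n^{-2/5}$;*

*(b) the minimax rate for $F_{1x}(t_0)$ is*
$$\epsilon_n=\min\{1,(nr_n^{5/2})^{-1/3}\},$$
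*with $\epsilon_n=1$ when $r_n=0$.*

**Remark 3.5.** For fixed $r_n>0$, the two rates are $n^{-2/5}$ and $n^{-1/3}$. If $r_n=O(n^{-2/5})$, the margin has no uniformly consistent estimator, while the rate for the copula is unchanged. Since $F_{1x}(t_0)=F_x(t_0,\infty)$, the lower bound in (b) also applies to uniform estimation of $F_x$. The route taken in [3], through a $\sqrt{nh}$-consistent estimator of $F_x$, is therefore unavailable in this model at the optimal bandwidth.

## 4. Illustrative example

Suppose that failure and censoring each occur at rate 1, and that the failure rate triples after censoring. This is a case of Freund's model [7], with $p_0(t)=p_1(t)=e^{-2t}$ and $\lambda=3$. Writing $s=e^{-t}$, we get $F_1(t)=1-2s^2+s^3$ from (2.4).

Impose (M1), let $F_2=\zeta$, and take the Farlie–Gumbel–Morgenstern copula

$$\mathcal C_x(u,v)=uv+\theta u(1-u)v(1-v),\qquad|\theta|\le1.\tag{4.1}$$

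Then

$$K(t,z_v)=v+\theta(-1+4s^2-2s^3)v(1-v),\qquad \Delta(t)=\theta(8s^2-5s^3)/30.$$

Hence $\rho\ge|\theta|e^{-2\mathfrak s}/10$. Both $K-F_2$ and $M-F_2$ are proportional to $\theta$, so (C1) and (C2) hold with one constant for all $\theta\in[-1,1]$. Theorem 3.1 covers the whole family, including independence.

The law of $(T,\delta)$ is the same as for two independent standard exponential variables. The population version of the estimator in [3] is therefore

$$\int_0^{-\log(1-u)}K(y,z_v)e^{-y}\,dy=uv+\theta v(1-v)\int_{1-u}^1(-1+4s^2-2s^3)\,ds.$$

At $u=3/4$ the last integral is $33/512$, whereas the true coefficient is $u(1-u)=96/512$. Assuming independent censoring thus recovers about a third of the departure from independence at this quantile. At $u=1$ the integral is $-1/6$, so the resulting function is not a copula when $\theta\ne0$.

## 5. Conclusion and discussion

Under (M1), (M2) and our regularity conditions, the completely observed variable allows the copula to be estimated at the rate available under independent censoring. The censored margin cannot be estimated at that rate.

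Our independence assumptions are weaker than those of [3], but our regularity conditions are not implied by theirs. Condition (C2) excludes laws for which $\Delta$ vanishes somewhere on $[0,\mathfrak s]$ although $K$ or $M$ differs from $F_2$ on that interval. It also excludes copulas, such as the Gaussian and Clayton families, whose conditional distributions are not uniformly smooth at $u=0$. Those two families are covered by Proposition 2.1 only.

We have not established efficiency, a limit law when $N\rho^2$ stays bounded, or results in the upper tail of $Y_1$. The finite-sample behavior of the estimator also remains to be studied.

## Appendix A. Assumptions

The constants $A\ge1$, $\mathfrak t$ and $\mathfrak s$ and the functions $\zeta$ and $L$ do not depend on $n$. Constants implicit in $\lesssim$ and $\asymp$ do not depend on $n$ or $\rho$.

### Appendix A.1. (Sub-)distribution functions

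**(C1)** On $[0,\mathfrak s]$, $p_0$ and $p_1$ are twice continuously differentiable, $p_j\ge1/A$, $|p_j^{(l)}|\le A$ for $l=0,1,2$, and $\lambda\le A$.

**(C2)** For every $z$, the functions $K(\cdot,z)-F_2(z)$ and $M(\cdot,z)-F_2(z)$ are twice continuously differentiable on $[0,\mathfrak s]$. They and their first two derivatives are bounded there by $A\rho$ in absolute value.

**(C3)** The observed law has a density with respect to $dt$, counting measure in $\delta$ and $d\zeta(y)$, which is twice continuously differentiable in the covariate. Both derivatives are dominated by a function $\pi(t,\delta,y)$ such that $\bar\pi(t)=\sum_\delta\int\pi(t,\delta,y)\,d\zeta(y)$ satisfies $\bar\pi\le A$ and $\int\bar\pi\le A$.

**(D)** $\partial_v\mathcal C_x$ exists and is continuous on $[0,1]\times(0,1)$.

For a fixed law, (C2) holds with some $A$ whenever the derivatives are continuous and bounded uniformly in $z$, and $k$ is strictly monotone on $[0,\infty)$.

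By (2.6), the bounds in (C2) also apply to $k-PV$ and $m-PV$. If $\rho>0$, we use the version $\lambda=m'/\Delta$ on $[0,\mathfrak s]$. If $\rho=0$, then $m'=\Delta=0$ there. In both cases $m'=\lambda\Delta$ everywhere on $[0,\mathfrak s]$.

### Appendix A.2. Weight functions

Let $\bar P=\sum_iw_{ni}P_{x_i}$. Let $\beta=\beta_n$ be such that the variation measure $|\bar P-P|$ has total mass at most $\beta$ and

$$|\bar P-P|(T\in I)\le\beta|I|\quad\text{for all intervals }I\subset[0,\mathfrak s].$$

**(W1)** The weights are nonrandom and nonnegative, they sum to one, $N\to\infty$, and $\max_iw_{ni}\le A/N$.

**(W2)** $\beta=O(N^{-1/2})$.

**(W3)** $\max_{i:w_{ni}>0}\|P_{x_i}-P\|_{\rm TV}\to0$, and $\sqrt N(\bar P-P)$ converges in total variation to a finite signed measure $\nu\ll P$.

Under (C3), Taylor's formula allows the choice

$$\beta=A\Big\{\Big|\sum_iw_{ni}(x_i-x)\Big|+\sum_iw_{ni}(x_i-x)^2\Big\}.$$

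For example, let $x_i=i/n$ and $x\in(0,1)$. Give equal weights to the points with $|x_i-x|\le h$, where $h\to0$ and $nh\to\infty$. Then (W1) holds and

$$N\asymp nh,\qquad\beta\lesssim h^2+1/n.\tag{A.1}$$

So (W2) holds if $nh^5=O(1)$, and (W3) holds with $\nu=0$ if $nh^5\to0$.

## Appendix B. Proof of Proposition 2.1

(a) The law $P$ determines $p_0$, $p_1$, $F_2$, and $K(t,\cdot)$ and $M(t,\cdot)$ for almost every $t$. It therefore determines

$$t_*=\inf\{t\ge0:\ y\mapsto K(y,\cdot)\text{ is a.e. constant on }(t,\infty)\}\in[0,\infty].$$

Let $t<t_*$. For some rational $z$, the monotone function $K(\cdot,z)$ is not constant on $(t,\infty)$. The difference $K(y,z)-K(t,z)$ then has constant sign for $y>t$ and is nonzero for all large $y$. The density $\lambda S/S(t)$ in (2.1) gives positive mass to every upper half-line, so $M(t,z)\ne K(t,z)$.

Thus (2.2) determines $\lambda$ almost everywhere on $(0,t_*)$. Equations (2.3)–(2.5) then determine $F_1(t_*)$ and $\Gamma(u,z)$ for $u\le F_1(t_*)$. If $t_*<\infty$, then $\Gamma(\cdot,z)$ is affine on $[F_1(t_*),1]$ and ends at $F_2(z)$, so it is determined there too.

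(b) Let $Y_1$ and $C$ be independent standard exponential variables. Given $(Y_1,C)$, let $V$ have density

$$1+\theta a(Y_1)(2v-1),\quad 0<v<1,\qquad\text{where } a(t)=1-2e^{-t}.\tag{B.1}$$

Take $\theta=1/4$ and $Y_2=\zeta^{-1}(V)$. Then $V$ is uniform and

$$\partial_u\mathcal C_x(u,v)=v-\theta a\{F_1^{-1}(u)\}v(1-v).\tag{B.2}$$

To drop (M2), choose a nonzero continuous function $f$ supported in $[1,2]$ with $\int f=\int af=0$. Add a small multiple of $\mathbb I(0<c<1)f(y)$ to the density of $(C,Y_1)$, and keep (B.1). This preserves (M1), $K$ and $P$, but changes $F_1$. As $a$ is strictly increasing, (B.2) changes.

To drop (M1), keep the original law of $(Y_1,C)$. On $\{\delta=0\}$, replace $a(Y_1)$ in (B.1) by its conditional mean given $C$, which is $1-e^{-C}$. This preserves (M2), $P$ and $F_1$. In (B.2), $a$ is replaced by

$$e^{-t}a(t)+\int_0^te^{-c}(1-e^{-c})\,dc=\frac{1-3e^{-2t}}2,$$

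which is a different increasing function. ∎

## Appendix C. Proofs of Theorems 3.1 and 3.2

### Appendix C.1. An exact expansion

In $P\hat\psi_{t,z}$, the pilot estimators are held fixed.

**Lemma C.1.** *On $E_n$, for all $t\le\mathfrak t$ and all $z$,*

$$P\hat\psi_{t,z}=F(t,z)-\hat K(t,z)F_1(t)+J_1+J_2,$$

*where, with $\hat B=\hat B_{t,z}$ and $\hat b=\hat b_{t,z}$,*

$$\begin{aligned}J_1&=\int_0^t(\hat\omega-\omega)\big\{K(\cdot,z)-\hat K(\cdot,z)-\hat B\,(k-\hat k)\big\}p_1,\\ J_2&=\int_0^t\hat b\,(\hat m-m)\big(\hat Rp_0/\hat p_0-R\big).\end{aligned}$$

*Proof.* Since $\hat\lambda\hat\Delta=\hat m'$, we have $(\hat S\hat\Delta)'=-\hat S\hat k'$. By (2.8), $(\hat S\hat\Delta\hat B)'=-\hat S\hat K'(\cdot,z)$. Together these give

$$\hat\Delta\hat b+\hat k'\hat B=\hat K'(\cdot,z).\tag{C.1}$$

It follows that

$$\int_y^t\hat b(s)\{\hat k(y)-\hat m(s)\}\,ds=\hat K(y,z)-\hat K(t,z).\tag{C.2}$$

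Indeed, both sides vanish at $y=t$, and their derivatives agree by (C.1).

By (2.4), the mean of the first term of $\hat\psi_{t,z}$ is

$$F(t,z)-\hat K(t,z)F_1(t)+\int_0^t(\hat\omega-\omega)\{K(\cdot,z)-\hat K(t,z)\}p_1.\tag{C.3}$$

For the second term, note that $\omega p_1$ is the sub-density of $Y_1$ on $\{\delta=0\}$. So, for bounded $\phi$, (M1) gives

$$\begin{aligned}P[\mathbb I(T\le s)\{\delta\omega(T)-1+\delta\}\phi(Y_2)]&=\mathrm E[(1-\delta)\{\mathbb I(Y_1\le s)-\mathbb I(C\le s)\}\phi(Y_2)]\\&=-\mathrm E[\mathbb I(C\le s<Y_1)\phi(Y_2)].\end{aligned}$$

Taking $\phi=\zeta-\hat m(s)$ and using (2.3), we obtain

$$\begin{aligned}&P[\mathbb I(T\le s)\{\delta\hat\omega(T)-1+\delta\}\{V-\hat m(s)\}]\\&\qquad=R(s)\{\hat m(s)-m(s)\}+\int_0^s(\hat\omega-\omega)\{k-\hat m(s)\}p_1.\end{aligned}$$

Multiply by $-\hat b(s)$ and integrate over $[0,t]$. By Fubini's theorem and (C.2), the second term has mean

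$$-\int_0^t\hat bR(\hat m-m)-\int_0^t(\hat\omega-\omega)\{\hat K(\cdot,z)-\hat K(t,z)+\hat B(k-\hat k)\}p_1.\tag{C.4}$$

The third term has mean $\int_0^t\hat b\hat R(\hat m-m)p_0/\hat p_0$. Adding this to (C.3) and (C.4) proves the lemma. ∎

### Appendix C.2. The pilot estimators

Put

$$\sigma=(\rho^2+1/N)^{1/2},\qquad\gamma=(N\sigma^2)^{-2/11}.$$

Then $g_1\lesssim\gamma\le1$ and

$$N^{-1/2}=\sigma\gamma^{11/4}.\tag{C.5}$$

Let $\|f\|_{(l)}$ be the largest supremum on $[0,\mathfrak t]$ of $|f|,\dots,|f^{(l)}|$, taken also over any indices $t,z$ of $f$. Every subsequence has a further subsequence along which $N\rho^2$ is bounded or tends to infinity. It suffices to treat these two cases.

*Step 1: the bandwidth.* By Lemma F.1(a) and (W2), $\hat\rho=\rho^*+O_{\mathbb P}(N^{-1/2})$, where

$$\rho^*=\sup_{t\le\mathfrak t}\max\Big\{\Big|\int_0^t(k-PV)p_1\Big|,\Big|\int_0^t(m-PV)p_0\Big|\Big\}\le A\rho.$$

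One of $k-PV$ and $m-PV$ has modulus at least $\rho/2$ at zero. By (C2), it keeps its sign and has modulus at least $\rho/4$ on $[0,\min\{\mathfrak t,1/(4A)\}]$. Since $p_j\ge1/A$, this gives $\rho^*\gtrsim\rho$.

Hence $g/\gamma$ and $\gamma/g$ are $O_{\mathbb P}(1)$. Outside an event of arbitrarily small probability, $g$ is one of a bounded number of deterministic values of order $\gamma$. Lemma F.2 applies to each of them.

*Step 2: the regression functions.* Let $q_1=p_1(K-F_2)$ and $q_0=p_0(M-F_2)$. Lemma F.2, (W2) and (C.5) give, for $l=0,1,2$,

$$\|\hat p_j-p_j\|_{(l)}=O_{\mathbb P}(g_1^{2-l}),\qquad\|\hat q_j-q_j\|_{(l)}=O_{\mathbb P}(\sigma\gamma^{2-l}).$$

Thus $\hat p_j\ge1/(2A)$ with probability tending to one, and $\|1/\hat p_j\|_{(2)}=O_{\mathbb P}(1)$. Lemma F.1(a) and (W2) also give $\|\hat F_2-F_2\|_\infty=O_{\mathbb P}(N^{-1/2})$. Now

$$\hat K-K=\hat F_2-F_2+\frac{\hat q_1-q_1-(K-F_2)(\hat p_1-p_1)}{\hat p_1},\tag{C.6}$$

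and likewise for $M$. Therefore

$$\|\hat K-K\|_{(l)}+\|\hat k-k\|_{(l)}+\|\hat m-m\|_{(l)}=O_{\mathbb P}(\sigma\gamma^{2-l}).\tag{C.7}$$

In particular, $\hat K'$, $\hat k'$, $\hat m'$ and $\hat\Delta$ are $O_{\mathbb P}(\sigma)$ in $\|\cdot\|_{(1)}$.

*Step 3: division by $\hat\Delta$.* If $N\rho^2\to\infty$, then $\sigma\asymp\rho$ and $\gamma\to0$. By (C.7), $\min|\hat\Delta|\ge\rho/2$ with probability tending to one, and so $\mathbb P(E_n)\to1$. If $N\rho^2$ is bounded, then $\sigma\asymp N^{-1/2}$, and $\min|\hat\Delta|\gtrsim\sigma$ on $E_n$ by definition.

In both cases $\|1/\hat\Delta\|_{(1)}=O_{\mathbb P}(1/\sigma)$ on $E_n$. The remaining bounds of this subsection are understood on $E_n$. The definitions and (C.1) show that

$$\hat\lambda,\ \hat S,\ 1/\hat S,\ \hat R,\ \hat\omega,\ \hat B,\ \hat b\quad\text{are }O_{\mathbb P}(1)\text{ in }\|\cdot\|_{(1)}.\tag{C.8}$$

*Step 4: the hazard and the quantile.* Since $m'=\lambda\Delta$,

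$$\hat\lambda-\lambda=\frac{(\hat m-m)'-\lambda(\hat\Delta-\Delta)}{\hat\Delta}=O_{\mathbb P}(\gamma)$$

uniformly. Integration by parts gives

$$\int_0^t(\hat\lambda-\lambda)=\Big[\frac{\hat m-m}{\hat\Delta}\Big]_0^t+\int_0^t\Big\{\frac{(\hat m-m)\hat\Delta'}{\hat\Delta^2}-\frac{\lambda(\hat\Delta-\Delta)}{\hat\Delta}\Big\},\tag{C.9}$$

which is uniformly $O_{\mathbb P}(\gamma^2)$. By (2.3) and (2.4),

$$\|\hat S-S\|_{(0)}+\|\hat R-R\|_{(0)}+\|\hat F_1-F_1\|_{(0)}=O_{\mathbb P}(\gamma^2),\qquad\|\hat\omega-\omega\|_{(0)}=O_{\mathbb P}(\gamma).\tag{C.10}$$

Let $u\le F_1(\mathfrak t)$. As $\hat F_1$ is continuous and vanishes at zero, either $\hat F_1(\hat t_u)=u$, or $\hat t_u=\mathfrak t$ and $\hat F_1(\mathfrak t)<u\le F_1(\mathfrak t)$. In both cases $|F_1(\hat t_u)-u|\le\|\hat F_1-F_1\|_{(0)}$. Since $f_1\ge1/A$,

$$\sup_{u\le F_1(\mathfrak t)}\big\{|F_1(\hat t_u)-u|+|\hat t_u-t_u|\big\}=O_{\mathbb P}(\gamma^2).\tag{C.11}$$

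### Appendix C.3. Conclusion of the proofs

On $E_n$, Lemma C.1 at $t=\hat t_u$ yields

$$\hat\Gamma(u,z)-\Gamma(u,z)=(\mathbb P_n-P)\hat\psi_{\hat t_u,z}+\int_{t_u}^{\hat t_u}\{K(y,z)-\hat K(\hat t_u,z)\}\,dF_1(y)+J_1+J_2.$$

By (C2), (C.7) and (C.11), the integral is $O_{\mathbb P}(\sigma\gamma^4)$. By (C.7), (C.8) and (C.10), $J_1=O_{\mathbb P}(\sigma\gamma^3)$ and $J_2=O_{\mathbb P}(\sigma\gamma^4)$. These bounds are uniform in $(u,z)$, so (C.5) gives

$$\hat\Gamma(u,z)-\Gamma(u,z)=(\mathbb P_n-P)\hat\psi_{\hat t_u,z}+O_{\mathbb P}(N^{-1/2}\gamma^{1/4}).\tag{C.12}$$

Let $\mathcal F_D$ be the class of functions

$$\mathbb I(T\le t)\{a_{1\delta}(T)+a_{2\delta}(T)\mathbb I(Y_2\le z)+a_{3\delta}(T)V\},$$

where $t\le\mathfrak t$, $z\in\mathbb R$ and $\|a_{ij}\|_{(1)}\le D$. A ball of $C^1[0,\mathfrak t]$ has $\varepsilon$-entropy $O(1/\varepsilon)$ in the supremum norm [19, Theorem 2.7.1]. Indicators of half-lines have $L_2(Q)$ covering numbers $O(\varepsilon^{-2})$, uniformly in $Q$. Thus Lemma F.1 applies to $\mathcal F_D$. By (C.8), for large $D$ the probability that $E_n$ occurs and some $\hat\psi_{t,z}$ lies outside $\mathcal F_D$ is eventually as small as we wish.

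*Proof of Theorem 3.1.* Lemma F.1(a) and (W2) show that (C.12) is uniformly $O_{\mathbb P}(N^{-1/2})$. The complement of $E_n$ matters only when $N\rho^2$ is bounded. On that complement, (2.5) and (C2) give

$$|\hat\Gamma-\Gamma|\le\|\hat F_2-F_2\|_\infty+A\rho=O_{\mathbb P}(N^{-1/2}).$$

Finally, $|F_2\{\hat F_2^{-1}(v)\}-v|\le\|\hat F_2-F_2\|_\infty$, and copulas are Lipschitz. ∎

*Proof of Theorem 3.2.* Now $\gamma\to0$, $\sigma\asymp\rho$ and $\mathbb P(E_n)\to1$. By (C2), the functions $K'/\rho$, $k'/\rho$, $m'/\rho$ and $\rho/\Delta$ are bounded in $\|\cdot\|_{(1)}$ independently of $\rho$.

Formula (2.8) and the population version of (C.1) then have two consequences. First, all $\psi_{t,z}$ belong to one class $\mathcal F_D$, which proves their boundedness. Second, $B_{t,z}(y)$ and $b_{t,z}(y)$ are uniformly Lipschitz in $t$.

By (C.7), the estimators of the four normalized functions above have uniform error $O_{\mathbb P}(\gamma)$. With (C.10), this gives

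$$\sup_{t,z}\|\hat\psi_{t,z}-\psi_{t,z}\|_\infty=O_{\mathbb P}(\gamma).$$

Set $\eta_n=\gamma^{1/2}$. By (C.11), with probability tending to one,

$$|\hat\psi_{\hat t_u,z}-\psi_{t_u,z}|\lesssim\eta_n+\mathbb I(|T-t_u|\le\eta_n,\ T\le\mathfrak t)\quad\text{for all }u,z.$$

The right-hand side has integral $O(\eta_n)$ under $\bar P$ and $O(\beta\eta_n)$ under $|\bar P-P|$. Lemma F.1(b) and (W2) therefore allow us to replace $\hat\psi_{\hat t_u,z}$ by $\psi_{t_u,z}$ in (C.12), with uniform error $o_{\mathbb P}(N^{-1/2})$. ∎

## Appendix D. Proof of Corollary 3.3

Index $\mathbb H_n=\sqrt N(\mathbb P_n-P)$ by the functions $\psi_{t,z}$ and $\mathbb I(Y_2\le z)$, allowing $z=\pm\infty$ for the latter. This class is uniformly bounded, and it is totally bounded in $L_1(P)$.

By (W3), $\mathrm E\mathbb H_nf\to\nu f$ uniformly, and the covariances converge to those under $P$. The centered summands are $O(N^{-1/2})$ by (W1), so Lindeberg's theorem gives finite-dimensional convergence. Lemma F.1(b) and $\nu\ll P$ give asymptotic equicontinuity in $L_1(P)$. Hence $\mathbb H_n$ converges weakly to a tight Gaussian process.

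Since $f_1\ge1/A$ on $[0,\mathfrak s]$,

$$\int_0^{\mathfrak s}|K(y,z_1)-K(y,z_2)|\,dy\le A|F_2(z_1)-F_2(z_2)|.$$

The differences in the integrand are bounded in $C^2$, and hence relatively compact in $C^1$. They therefore tend to zero in $C^1$, uniformly as $|F_2(z_1)-F_2(z_2)|\to0$. It follows that $\sup_tP|\psi_{t,z_1}-\psi_{t,z_2}|\to0$ in the same sense.

Write $\hat z_v=\hat F_2^{-1}(v)$ and $\alpha_n(z)=\mathbb H_n\mathbb I(Y_2\le z)$. Theorem 3.2 and equicontinuity give, uniformly,

$$\sqrt N(\hat{\mathcal C}_x-\mathcal C_x)(u,v)=\mathbb H_n\psi_{t_u,z_v}+\sqrt N\big[\mathcal C_x\{u,F_2(\hat z_v)\}-\mathcal C_x(u,v)\big]+o_{\mathbb P}(1).$$

Equicontinuity also shows that the largest jump of $\hat F_2$ is $o_{\mathbb P}(N^{-1/2})$. Thus, uniformly in $v$,

$$\sqrt N\{F_2(\hat z_v)-v\}=-\alpha_n(z_v)+o_{\mathbb P}(1).$$

We conclude by the mean value theorem, as in [13]. For $v\in[\varepsilon,1-\varepsilon]$, (D) allows the derivative at the intermediate point to be replaced by $\partial_v\mathcal C_x(u,v)$. For other $v$, both derivatives lie in $[0,1]$, and $\alpha_n(z_v)$ is uniformly small in probability as $n\to\infty$ and then $\varepsilon\to0$. Therefore

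$$\sqrt N(\hat{\mathcal C}_x-\mathcal C_x)(u,v)=\mathbb H_n\chi_{u,v}+o_{\mathbb P}(1)$$

uniformly, and the continuous mapping theorem completes the proof. ∎

## Appendix E. Proof of Theorem 3.4

### Appendix E.1. Upper bounds

For (a), apply Theorem 3.1 with the weights in (A.1) and $h=n^{-1/5}$.

For (b), compute $\hat F_1(t_0)$ with the same type of weights and the deterministic bandwidths

$$h=(r_n\epsilon_n)^{1/2},\qquad g=g_1=g_0\epsilon_n^{1/2}.$$

Use this value, truncated to $[0,1]$, whenever its formula is defined, and use zero otherwise. The error is at most one, so by passing to subsequences we may assume $\epsilon_n\to0$. Then $nr_n^{5/2}\epsilon_n^3=1$, and (A.1) gives

$$(Ng)^{-1/2}+\beta\lesssim r_n\epsilon_n\lesssim\rho g^2.$$

By Lemma F.2 and (C.6), $\|\hat p_j-p_j\|_{(1)}=o_{\mathbb P}(1)$ and $\|\hat k-k\|_{(1)}+\|\hat m-m\|_{(1)}=o_{\mathbb P}(\rho)$. So, with probability tending to one,

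$$\hat p_j\ge1/(2A),\qquad|\hat\Delta|\ge\rho/2,\qquad|\hat\Delta'|+|\hat m'|\lesssim\rho.$$

Define

$$e(t)=\rho^{-1}\|\hat F_2-F_2\|_\infty+\sum_{j=0,1}\Big\{|\hat p_j-p_j|(t)+\rho^{-1}\sup_z|\hat q_j-q_j|(t,z)\Big\}.$$

The moment bounds in Lemmas F.1 and F.2 give $\sup_t\mathrm Ee(t)\lesssim\epsilon_n$. On the event above, (C.6) gives $|\hat k-k|+|\hat m-m|\lesssim\rho e$. Hence (C.9) is bounded by a multiple of $e(t)+e(0)+\int_0^{\mathfrak t}e$. As $\hat\lambda$ is bounded, (2.3) and (2.4) yield

$$|\hat F_1(t_0)-F_1(t_0)|\lesssim e(t_0)+e(0)+\int_0^{\mathfrak t}e=O_{\mathbb P}(\epsilon_n).$$

### Appendix E.2. Lower bounds

We use Le Cam's two-point bound [18, Chapter 2]. If two sample laws have Kullback–Leibler divergence at most $1/2$, every estimator errs by at least half the distance between their parameters, with probability at least $1/4$, under one of them.

Let $0\le\theta\le1/4$. Let $\xi$ be smooth and compactly supported in $(0,\mathfrak s)$, with $0\le\xi\le1/4$, $|\xi'|\le1/4$ and $|\xi''|\le1$. Set

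$$\lambda_\xi=\frac{1+\xi'-\xi}{1+\xi}=1+\{\log(1+\xi)\}'-\frac{2\xi}{1+\xi}\in[2/5,5/4].\tag{E.1}$$

Define a law $Q_{\theta,\xi}$ as follows. Draw $(T,\delta)$ with $p_0(t)=p_1(t)=e^{-2t}$. If $\delta=1$, let $Y_1=T$ and let $C-T$ be an independent standard exponential variable. If $\delta=0$, let $C=T$ and give $Y_1$ the hazard $\lambda_\xi$ after $C$. Then draw $V$ from (B.1). Conditions (M1) and (M2) hold by construction.

The mean of $a(Y_1)$ given $T=t$ and $\delta=0$ is

$$\bar a_\xi(t)=1-e^{-t}+e^{-t}\xi(t).$$

Indeed, both functions are bounded solutions of $f'=\lambda_\xi(f-a)$, and two solutions differ by a multiple of the unbounded function $1/S$. The observed densities of $(T,V)$ on $\{\delta=1\}$ and $\{\delta=0\}$ are thus

$$e^{-2t}\{1+\theta a(t)(2v-1)\}\quad\text{and}\quad e^{-2t}\{1+\theta\bar a_\xi(t)(2v-1)\}.\tag{E.2}$$

It follows that $\Delta=\theta e^{-t}(1+\xi)/6$ and $\rho=\theta e^{-\mathfrak s}/6$. The functions in (C2) have $C^2$ norms $O(\theta)$. So (C1) and (C2) hold once $A$ exceeds a constant depending on $\mathfrak s$.

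Both densities in (E.2) are at least $3e^{-2t}/4$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives, for the observed laws,

$$\mathrm{KL}(P_{\theta_1,\xi},P_{\theta_0,0})\lesssim(\theta_1-\theta_0)^2+\theta_1^2\int\xi^2.\tag{E.3}$$

Fix a smooth $\varphi$ supported in $[-1,1]$ with $0\le\varphi\le\varphi(0)=1$. Below, $\kappa>0$ is a small constant and $\tilde x$ is the covariate value.

(a) Let $h=n^{-1/5}$ and $\xi=0$. Compare the constant family $\theta=1/8$ with

$$\theta(\tilde x)=1/8+\kappa h^2\varphi\{(\tilde x-x)/h\}.$$

By (E.2), both belong to $\mathcal P(r_n)$ for small $\kappa$. By (E.3), the divergence between the samples is $O(\kappa^2nh^5)=O(\kappa^2)$. The two families have the same $F_1$. Their copulas at $x$ have the form (4.1) and differ by $\kappa n^{-2/5}u(1-u)v(1-v)$.

(b) Let $\theta=6e^{\mathfrak s}r_n$ and $h=(r_n\epsilon_n)^{1/2}$, with $h=1$ if $r_n=0$. Let $g=g_*\epsilon_n^{1/2}$ for a constant $g_*<\min(1,t_0,\mathfrak s-t_0)$. Compare $\xi=0$ with

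$$\xi_{\tilde x}(t)=\kappa g^2\varphi\{(t-t_0)/g\}\,\varphi\{(\tilde x-x)/h\}.$$

Since $\theta g^2/h^2\lesssim1$, both families belong to $\mathcal P(r_n)$ for small $\kappa$. The divergence between the samples is at most a multiple of

$$(nh+1)\theta^2\kappa^2g^5\lesssim\kappa^2(nr_n^{5/2}\epsilon_n^3+1)\le2\kappa^2.$$

At $\tilde x=x$, (E.1) gives

$$\frac{S(t_0)}{S(c)}=e^{-(t_0-c)}\,\frac{1+\xi(c)}{1+\xi(t_0)}\exp\Big(\int_c^{t_0}\frac{2\xi}{1+\xi}\Big).$$

Here $\xi(t_0)=\kappa g^2$ and $\int\xi\le2\kappa g^3$. By (2.3),

$$R_\xi(t_0)=\frac{R_0(t_0)}{1+\kappa g^2}+O(\kappa g^3),\qquad R_0(t_0)=e^{-t_0}(1-e^{-t_0})>0.$$

The law of $T$ is the same in the two families. For small $g_*$, (2.4) shows that their values of $F_{1x}(t_0)$ differ by at least a multiple of $\kappa g^2\asymp\epsilon_n$.

In both (a) and (b), a sufficiently small fixed $\kappa$ makes the divergence at most $1/2$. ∎

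## Appendix F. Auxiliary lemmas

Write $\mathbb G_n=\sqrt N(\mathbb P_n-\bar P)$, and let $\mathcal N$ denote covering numbers. The first lemma is a weighted form of standard maximal inequalities.

**Lemma F.1.** *Assume (W1). Let $\mathcal F$ be a pointwise measurable class with envelope $\Phi$. Suppose that, for a fixed $D$, all $0<\varepsilon\le1$ and all finitely supported probability measures $Q$,*

$$\log\mathcal N(\varepsilon\|\Phi\|_{Q,2},\mathcal F,L_2(Q))\le D/\varepsilon.$$

*(a) $\mathrm E\sup_{\mathcal F}|\mathbb G_nf|^4\lesssim(\bar P\Phi^2)^2+N^{-1}\bar P\Phi^4$.*

*(b) If $\Phi$ is a fixed constant and $\eta_n\to0$, then*
$$\sup\{|\mathbb G_n(f-\tilde f)|:\ f,\tilde f\in\mathcal F,\ \bar P|f-\tilde f|\le\eta_n\}=o_{\mathbb P}(1).$$

*Proof.* By symmetrization [19, Lemma 2.3.6], the fourth moment in (a) is at most 16 times that of $\sup_f|\sqrt N\sum_is_iw_{ni}f(O_i)|$, where the $s_i$ are independent random signs. Given the data, this process is sub-Gaussian for $L_2(Q_n)$, where $Q_n$ puts mass $Nw_{ni}^2$ at $O_i$. This is a probability measure, and $Q_n\le A\mathbb P_n$.

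Let $d_n=\sup_f\|f\|_{Q_n,2}$. The chaining inequality [19, Corollary 2.2.5] bounds the conditional $L_4$ norm of the supremum by a multiple of

$$\int_0^{d_n}\{1+\log\mathcal N(\varepsilon,\mathcal F,L_2(Q_n))\}^{1/2}\,d\varepsilon\lesssim(d_n\|\Phi\|_{Q_n,2})^{1/2}.$$

Part (a) follows from $d_n\le\|\Phi\|_{Q_n,2}$ and

$$\mathrm E(\mathbb P_n\Phi^2)^2\le(\bar P\Phi^2)^2+AN^{-1}\bar P\Phi^4.$$

For (b), the differences $f-\tilde f$ and their absolute values satisfy entropy bounds of the same form. Applying (a) to the absolute values shows that the restricted class of differences has $\mathrm Ed_n^2\lesssim\eta_n+N^{-1/2}$. The chaining bound for that class proves (b). ∎

**Lemma F.2.** *Assume (C1), (C2), (W1) and $\beta=O(1)$. Compute $\hat p_j$ and $\hat q_j$ with a deterministic bandwidth $g\le g_0$ such that $Ng\gtrsim1$. Put $\tau_n=(Ng)^{-1/2}+\beta$. Then, for $l=0,1,2$,*

$$\|\hat p_j-p_j\|_{(l)}=O_{\mathbb P}(g^{2-l}+\tau_ng^{-l-1/4}),\qquad\|\hat q_j-q_j\|_{(l)}=O_{\mathbb P}(\rho g^{2-l}+\tau_ng^{-l-1/4}).$$

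*Moreover, uniformly in $t\le\mathfrak t$,*

$$\mathrm E|\hat p_j-p_j|(t)\lesssim g^2+\tau_n,\qquad\mathrm E\sup_z|\hat q_j-q_j|(t,z)\lesssim\rho g^2+\tau_n.$$

*Proof.* Let $\phi$ range over the constant 1 and the functions $\mathbb I(\cdot\le z)-F_2(z)$. Set

$$Z_l(t,\phi)=(\mathbb P_n-P)[\mathbb I(\delta=j)\phi(Y_2)\,\partial_t^lL_{g,t}(T)].$$

Restrict $t$ to an interval $I\subset[0,\mathfrak t]$ of length at most $g$. After multiplication by $g^{l+1}$, the bracketed functions have an envelope $c\,\mathbb I(T\in I+[0,g])$. They are Lipschitz in $t/g$ with an envelope of the same form. Their covering numbers relative to the envelope are therefore polynomial in $1/\varepsilon$, uniformly in $I$ and $g$.

The set $\{T\in I+[0,g]\}$ has measure $O(g)$ under $\bar P$ and $O(\beta g)$ under $|\bar P-P|$. Lemma F.1(a) gives

$$\mathrm E\sup_{t\in I,\,\phi}|Z_l(t,\phi)|^4\lesssim(\tau_ng^{-l})^4.\tag{F.1}$$

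Summing over $O(1/g)$ intervals shows that $\sup_{t,\phi}|Z_l|=O_{\mathbb P}(\tau_ng^{-l-1/4})$.

The $P$-means of the bracketed functions are $\int L(s)p_j^{(l)}(t+gs)\,ds$ and $\int L(s)q_j^{(l)}(t+gs,z)\,ds$. By Taylor's formula and the moment conditions on $L$, they differ from $p_j^{(l)}(t)$ and $q_j^{(l)}(t,z)$ by $O(g^{2-l})$ and $O(\rho g^{2-l})$, respectively.

Finally, replacing $F_2$ by $\hat F_2$ in $\hat q_j$ changes its $l$th derivative by at most

$$\|\hat F_2-F_2\|_\infty|\hat p_j^{(l)}(t)|\lesssim\|\hat F_2-F_2\|_\infty+|Z_l(t,1)|.$$

Lemma F.1(a) gives $\mathrm E\|\hat F_2-F_2\|_\infty\lesssim N^{-1/2}+\beta\le\tau_n$. This proves the uniform bounds. The pointwise bounds follow in the same way from (F.1) with $l=0$. ∎

## References

[1] Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

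[2] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press, Baltimore.

[3] Bouezmarni, T., Camirand Lemyre, F. and El Ghouch, A. (2019). Estimation of a bivariate conditional copula when a variable is subject to random right censoring. *Electron. J. Stat.* **13** 5044–5087.

[4] Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* **110** 721–738.

[5] Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. *J. Amer. Statist. Assoc.* **119** 1044–1054.

[6] D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154** 1–15.

[7] Freund, J. E. (1961). A bivariate extension of the exponential distribution. *J. Amer. Statist. Assoc.* **56** 971–977.

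[8] Gribkova, S. and Lopez, O. (2015). Non-parametric copula estimation under bivariate censoring. *Scand. J. Stat.* **42** 925–946.

[9] Jackson, D., White, I. R., Seaman, S., Evans, H., Baisley, K. and Carpenter, J. (2014). Relaxing the independent censoring assumption in the Cox proportional hazards model using multiple imputation. *Stat. Med.* **33** 4681–4694.

[10] Lawless, J. F. and Cook, R. J. (2019). A new perspective on loss to follow-up in failure time and life history studies. *Stat. Med.* **38** 4583–4610.

[11] Li, W., Miao, W. and Tchetgen Tchetgen, E. (2021). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

[12] Portier, F. and Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* **166** 160–181.

[13] Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* **18** 764–782.

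[14] Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics* **170** 491–498.

[15] Slud, E. V. and Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. *Biometrika* **70** 643–649.

[16] Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

[17] Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72** 20–22.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[19] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[20] Veraverbeke, N., Omelka, M. and Gijbels, I. (2011). Estimation of a conditional copula and association measures. *Scand. J. Stat.* **38** 766–780.

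[21] Ying, A. (2022). Proximal survival analysis to handle dependent right censoring. arXiv:2208.07014.

[22] Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* **82** 127–138.
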